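# Three Marginals for Optimization, Four for Completion: Gaussian Marginal Problems as Hard as Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Gaussian marginals, prescribed on linear subspaces of unrestricted dimension, are needed to encode semidefinite programming. Three marginals have a common extension exactly when they satisfy a family of triangle inequalities, which can be tested in polynomial time. For four marginals, the existence of an extension, or of a maximum determinant completion, is polynomial-time equivalent to exact semidefinite feasibility. Optimization becomes hard one step earlier. Two marginals are handled by a singular value decomposition, but for three linearly dependent subspaces, comparing the optimum with a given number is again equivalent to semidefinite feasibility. For three complementary blocks we prove an approximate version: they simulate the $n$-vertex MAX CUT relaxation to any accuracy with blocks of order $n$, and any explicitly bounded semidefinite system with polynomial overhead. One consequence is that computing the Wasserstein barycenter cost of three nondegenerate Gaussians to high precision is P-hard.

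*Keywords:* Semidefinite programming, maximum determinant completion, normal (Gaussian) marginals, deflation-inflation, MAX CUT, Wasserstein barycenter, P-hardness.

## 1 Introduction

A semidefinite program seeks a matrix $P\succeq0$ that minimizes $C\bullet P$ subject to linear equations. Gurvits and Yianilos [13] singled out the programs whose equations prescribe the restriction of $P$ to each of $k$ linear subspaces, and named this class CLS-SDP. When $P$ is read as a covariance matrix, the constraints fix $k$ marginals of a normal distribution.

Their *deflation-inflation* iteration, a form of Gaussian proportional fitting [23], imposes the marginals one at a time. It converges whenever a positive definite solution exists. They observe that two complementary blocks can be treated by a singular value decomposition (SVD), recommend the iteration for three or more, and regard general semidefinite programs as beyond its scope. This leaves open what happens past two marginals. Is there a longer formula for three, and how special is CLS-SDP when $k$ is small?

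Our yardstick is *semidefinite feasibility* (SDF), the problem of deciding exactly whether rational linear equations have a positive semidefinite solution. It is not known to be in P. Comparison of arithmetic circuits [24] and simple stochastic games [5] both reduce to it. We call a problem *SDF-complete* if it is equivalent to SDF under polynomial-time many-one reductions.

The two-block formula is classical [18]. A basic case of the three-block problem was studied by Olkin and Rachev [19] and by Knott and Smith [14], and is now known as the Gaussian Wasserstein barycenter problem [1]. Its gradient methods have iteration bounds polynomial in the condition number [3]. Barycenters of discrete measures are NP-hard when the number of measures grows [2].

For completion problems, Grone, Johnson, Sá and Wolkowicz [12] settled the chordal case. Bhardwaj, Chen and Narayanan [4] recently encoded SDF in recognition problems for optimal faces of the MAX CUT relaxation [11], which has one marginal for every vertex. The closest model for our work is the theorem of De Loera and Onn [8] that bounded linear programs can be rewritten as three-way transportation problems.

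This paper establishes the following picture, in which the dimension is part of the input.

| | $k\le2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| Existence of a solution | in P | in P (theorem 1) | SDF-complete (theorem 2) |
| Optimization, arbitrary subspaces | SVD | SDF-complete (theorem 3) | SDF-complete |
| Optimization, complementary blocks | SVD | simulates bounded systems to any accuracy, P-hard (theorem 4, corollary 2) | SDF-complete (corollary 1) |

The entry for three complementary blocks concerns approximation, with overhead polynomial in the number of bits of accuracy. We do not prove exact SDF-completeness in that case. The approximate statement is enough to show that, unless $\mathrm P=\mathrm{NC}$, no formula that can be evaluated in polylogarithmic parallel time extends the two-block solution.

The main idea is to combine many constraints into three. Consider random vectors
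$$x,\qquad x+w,\qquad x+\Lambda w .$$
On each eigenspace of $\Lambda$, their three covariances determine the covariance of $w$. Between different eigenspaces they determine nothing, because the correlation of $x$ with $w$ can absorb any discrepancy. So each eigenvalue of $\Lambda$ carries a separate constraint on $w$, and there may be as many eigenvalues as we please.

Several ingredients come from elsewhere. Theorem 1 is a short deduction from the factorization of nonnegative matrix polynomials [6], and its threshold parallels Doyle's theorem on structured singular values with at most three blocks [9]. Encoding an operator by four subspaces is standard [10]. Small numbers are produced by repeated squaring, as in Khachiyan's example (see [20]). Shrinking a solution until curvature becomes negligible is a device used in [16].

## 2 The Basic Framework

A *marginal constraint* on $\mathbb R^N$ consists of a subspace $X_i$, given by a rational basis matrix $A_i$, and a rational matrix $Q_i\succ0$. It requires
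$$A_i^tPA_i=Q_i. \tag{1}$$
Equivalently, the quadratic form $P$ must agree on $X_i$ with a given positive definite form $q_i$. A collection of constraints is *feasible* if some $P\succeq0$ satisfies it, and *strictly feasible* if some $P\succ0$ does. We speak of *complementary blocks* when the $X_i$ come from a partition of the coordinates.

All random vectors have mean zero. We pass freely between positive semidefinite matrices, Gram matrices and covariances of normal vectors. Minima are taken over $P\succeq0$. The convention $C\succ0$ of [13] is no restriction when the $X_i$ span $\mathbb R^N$, since adding a multiple of $\sum_iA_iA_i^t$ to $C$ changes the objective by a known constant.

For two complementary blocks, the feasible off-diagonal blocks are $Q_1^{1/2}KQ_2^{1/2}$ with $\|K\|\le1$. The minimum is therefore
$$C_{11}\bullet Q_1+C_{22}\bullet Q_2-2\sum_j\sigma_j\big(Q_1^{1/2}C_{12}Q_2^{1/2}\big), \tag{2}$$
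where the $\sigma_j$ are singular values. Two arbitrary subspaces with $C\succ0$ reduce to this case. One minimizes out the unconstrained coordinates and regresses on those that the two marginals share.

A *semidefinite system* has the form $F_l\bullet Z=b_l$, $Z\succeq0$, with rational data. Linear matrix inequalities can be put in this form by adding slack variables. We use three published facts.

**F1** (Porkolab and Khachiyan [20]). There is a polynomial $p$ such that every feasible system of encoding length $L$ has a solution whose entries are at most $2^{2^{p(L)}}$ in absolute value.

**F2** (Ramana [21]). From any system one can construct in polynomial time another that is feasible exactly when the first is infeasible.

**F3** (see Choi, Lam and Reznick [6]). If a real symmetric matrix polynomial $F(\tau)$ in one variable is positive semidefinite for every real $\tau$, then $F(\tau)=G(\tau)^tG(\tau)$ for some real rectangular matrix polynomial $G$.

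Our reductions start from a program of MAX CUT type. Write
$$\alpha(C)\triangleq\min\{C\bullet W:\ W\succeq0,\ W_{ii}=1\text{ for all }i\}.$$
Call a system *normalized* if its data are integers and it includes the bounds $Z_{ii}\le1$. For such a system let $U\ge1$ bound the absolute values of the data. Let $T$ be the sum of the order of $Z$, the number of equations and the number of nonzero coefficients.

We claim no novelty for encoding SDF in programs of this type (compare [4]). A short proof is included because we need its error bound.

**Proposition 1** *Every semidefinite system can be converted in polynomial time to a normalized one with the same feasibility status. From a normalized system one can construct in polynomial time an integer matrix $C\succeq0$ of order $O(T)$, with entries polynomial in $TU$, such that:*

1. *if the system is feasible then $\alpha(C)=0$, and;*
2. *if $W\succeq0$ has unit diagonal and $C\bullet W\le\eta^2$, where $0\le\eta\le1$, then a fixed linear map takes $W$ to a matrix $Z\succeq0$ with $Z_{ii}\le1$ and $|F_l\bullet Z-b_l|\le9TU\eta$ for all $l$.*

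*In particular the system is feasible if and only if $\alpha(C)=0$.*

**proof:** To normalize, let $\kappa=p(L)$ and adjoin to $Z$ the diagonal blocks
$$\begin{pmatrix}1&\tau_j\\ \tau_j&\tau_{j+1}\end{pmatrix},\qquad 0\le j<\kappa,\qquad \tau_0=\tfrac12 .$$
Replace the equations by $F_l\bullet Z=\tau_\kappa b_l$, clear denominators, and bound all diagonal entries by $1$. Any solution has $\tau_\kappa>0$, so $Z/\tau_\kappa$ solves the original system. Conversely, take $\tau_j=2^{-2^j}$ and multiply the solution supplied by F1 by $\tau_\kappa$.

The matrices $Z\succeq0$ with $Z_{ii}\le1$ are exactly the Gram matrices of vectors of length at most $1$. With one extra dimension available, these vectors are exactly the midpoints of pairs of unit vectors. Substituting midpoints and multiplying by $4$, each equation becomes
$$\sum_{i<j}c_{ij}\langle v_i,v_j\rangle=\beta \tag{3}$$
in unit vectors $v_i$, with integer coefficients. Put $\rho=1+\sum|c_{ij}|\le5TU$.

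We now express Eq-3 by linear relations among unit vectors. Orthogonality of two unit vectors $a,b$ is expressed by $3a+4b-5h=0$, with a new unit vector $h$. Introduce a unit vector $e$, unit vectors $s_{ij},h_{ij}$ for each pair that occurs, and unit vectors $f,g$ for each equation. Require $e\perp v_i$, $s_{ij}\perp v_i,v_j$ and $e\perp f,g$, together with
$$v_i+v_j+e-s_{ij}-2h_{ij}=0,\qquad \sum_{i<j}c_{ij}s_{ij}-\beta e-\rho(f+g)=0. \tag{4}$$
Let $B$ be the coefficient matrix of all these relations and set $C=B^tB$. If $W$ is the Gram matrix of the unit vectors, then $C\bullet W$ is the sum of the squared lengths of the residuals.

Given a solution of Eq-3, take three new orthonormal directions $e,e',e''$ and put
$$s_{ij}=\langle v_i,v_j\rangle e+\sqrt{1-\langle v_i,v_j\rangle^2}\,e'.$$
Then $v_i+v_j+e-s_{ij}$ has length $2$, which determines $h_{ij}$. Also $\sum c_{ij}s_{ij}-\beta e$ is a multiple of $e'$ of length at most $\rho$. It therefore equals $\rho(f+g)$ for unit vectors $f,g$ in the plane of $e',e''$. This proves the first claim.

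For the second, every residual has length at most $\eta$. Since $|3a+4b|^2=25+24\langle a,b\rangle$, each required orthogonality holds to within $\eta/2$. Next,
$$|v_i+v_j+e-s_{ij}|^2=4+2\langle v_i,v_j\rangle-2\langle e,s_{ij}\rangle+2\langle v_i+v_j,e-s_{ij}\rangle$$
is within $5\eta$ of $4$. Hence $|\langle v_i,v_j\rangle-\langle e,s_{ij}\rangle|\le9\eta/2$. Taking the inner product of the second relation in Eq-4 with $e$ shows that Eq-3 holds to within $(1+\rho+9\rho/2)\eta\le7\rho\eta$. Division by $4$ gives the stated bound. $\square$

The next proposition is our main tool. Let $\Lambda$ be a real matrix that is diagonalizable over $\mathbb C$, with spectral projectors $\Pi_\lambda$. For a real symmetric $W$ define
$$W_{\lambda\mu}\triangleq\Pi_\lambda W\Pi_\mu^t,\qquad \Delta(W)\triangleq\sum_\lambda W_{\lambda\lambda},\qquad R(W)\triangleq\sum_{\lambda\ne\mu}\frac{\lambda(1-\mu)}{\mu-\lambda}\,W_{\lambda\mu}.$$
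Transposition here does not involve conjugation. Both $\Delta(W)$ and $R(W)$ are real, since conjugation permutes their terms.

**Proposition 2** *For random vectors $x,w$ write $y=x+w$, $z=x+\Lambda w$ and $W=\operatorname{Cov}w$.*

1. *For every eigenvalue $\lambda$,*
$$\Pi_\lambda\big(\operatorname{Cov}z-(1-\lambda)\operatorname{Cov}x-\lambda\operatorname{Cov}y\big)\Pi_\lambda^t=\lambda(\lambda-1)W_{\lambda\lambda}. \tag{5}$$
2. *Conversely, if $s>0$ and a symmetric matrix $W$ satisfies $W\succeq R(W)^tR(W)/s$, then there is a normal pair $(x,w)$ with $\operatorname{Cov}w=W$ and*
$$\operatorname{Cov}x=sI,\qquad \operatorname{Cov}y=sI+\Delta(W),\qquad \operatorname{Cov}z=sI+\Lambda\Delta(W)\Lambda^t .$$
*If the inequality is strict, the pair can be taken nondegenerate.*

**proof:** Let $S=\operatorname{Cov}x$ and $R=\mathbb E\,xw^t$. Because $\Pi_\lambda z=\Pi_\lambda(x+\lambda w)$, we may replace $\operatorname{Cov}z$ in Eq-5 by $S+\lambda(R+R^t)+\lambda^2W$. Substituting $\operatorname{Cov}y=S+R+R^t+W$ proves the first claim.

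For the second, put $R=R(W)$ and give $(x,w)$ the covariance
$$\begin{pmatrix}sI&R\\R^t&W\end{pmatrix}.$$
By the Schur complement this is positive semidefinite, and positive definite in the strict case. Let $c_{\lambda\mu}$ be the coefficient of $W_{\lambda\mu}$ in $R$, with $c_{\lambda\lambda}=0$. Since $W_{\lambda\mu}^t=W_{\mu\lambda}$,
$$\operatorname{Cov}y=sI+\sum_{\lambda,\mu}(c_{\lambda\mu}+c_{\mu\lambda}+1)W_{\lambda\mu},\qquad
\operatorname{Cov}z=sI+\sum_{\lambda,\mu}(\mu c_{\lambda\mu}+\lambda c_{\mu\lambda}+\lambda\mu)W_{\lambda\mu}.$$
For $\lambda\ne\mu$ we have $c_{\lambda\mu}+c_{\mu\lambda}=-1$ and $\mu c_{\lambda\mu}+\lambda c_{\mu\lambda}=-\lambda\mu$. Only the terms with $\lambda=\mu$ remain. $\square$

## 3 The Three Marginal Setting

If three random variables sum to zero, their standard deviations are the sides of a possibly degenerate triangle. For three marginals this is the only obstruction, however the subspaces overlap.

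**Theorem 1** *Three constraints $(X_i,q_i)$ are feasible if and only if the numbers $\sqrt{q_1(x_1)}$, $\sqrt{q_2(x_2)}$, $\sqrt{q_3(x_3)}$ satisfy the three triangle inequalities whenever $x_i\in X_i$ and $x_1+x_2+x_3=0$. Both feasibility and strict feasibility of three constraints can be decided in polynomial time.*

**proof:** Necessity holds because $\sqrt{x^tPx}$ is a seminorm.

For sufficiency, let $V$ be the vector space of triples $v=(x_1,x_2,x_3)$ with $x_i\in X_i$ and sum zero. Regard each $q_i$ as a form on $V$. The triangle inequalities say that $|q_3-q_1-q_2|\le2\sqrt{q_1q_2}$. Equivalently, the form
$$F(\tau)=q_1+\tau(q_3-q_1-q_2)+\tau^2q_2 \tag{6}$$
is positive semidefinite on $V$ for every real $\tau$.

Apply F3. The factor has degree at most one, since the diagonal entries of $F$ are sums of squares of its entries. So there are linear maps $G_1,G_2$ from $V$ to a Euclidean space with $F(\tau)(v)=|G_1v+\tau G_2v|^2$. Put $G_3=-G_1-G_2$. The constant term, the leading term and the value at $\tau=1$ give
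$$|G_iv|^2=q_i(x_i),\qquad i=1,2,3.$$

In particular $G_iv$ depends only on $x_i$, and it defines an isometry on a subspace of $(X_i,q_i)$. After enlarging the target space, extend it to a linear isometry $\phi_i$ on all of $X_i$. The map $(x_1,x_2,x_3)\mapsto\sum_i\phi_i(x_i)$ vanishes on $V$. It therefore induces a linear map $\phi$ on $X_1+X_2+X_3$ that agrees with each $\phi_i$. Extend $\phi$ linearly to $\mathbb R^N$. Then $P=\phi^t\phi$ satisfies all three constraints.

To test the criterion, write $F(\tau)$ in a rational basis of $V$. It is positive semidefinite exactly when all coefficients of $\det(uI+F(\tau))$, as a polynomial in $u$, are nonnegative. Strict feasibility holds exactly when, for some $\delta>0$, the forms $q_i(x)-\delta|x|^2$ are positive definite and feasible.

Each question is thus a first-order sentence in at most two real variables, $\delta$ and $\tau$. Its polynomials are polynomial in number, degree and bit length, and can be computed by interpolation. Such sentences in a fixed number of variables are decidable in polynomial time [22]. $\square$

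## 4 Local Analysis

The exact hardness results come from asking whether a quadratic cost can be negative on a simple cone. Index the rows of a matrix of order $2m$ by $a_1,b_1,\dots,a_m,b_m$, and let $E_j$ be the symmetric matrix of the form $a_jb_j$. Define
$$\mathcal K\triangleq\{Y\succeq0:\ E_j\bullet Y=0,\ j=1,\dots,m\}.$$
This cone consists of the Gram matrices of $m$ pairs of vectors, each pair orthogonal. Separating an affine space from the open cone of positive definite matrices gives
$$M\bullet Y>0\ \text{ for all }Y\in\mathcal K\setminus\{0\}\quad\Longleftrightarrow\quad M+\sum_jx_jE_j\succ0\ \text{ for some }x\in\mathbb R^m. \tag{7}$$

**Lemma 1** *From a semidefinite system one can construct in polynomial time a rational symmetric matrix $M$ of even order such that:*

1. *if the system is feasible then $M\bullet Y<0$ for some $Y\in\mathcal K$, and;*
2. *if it is infeasible then $M\bullet Y>0$ for every nonzero $Y\in\mathcal K$.*

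**proof:** We describe $M\bullet Y$ as a cost on the vectors whose Gram matrix is $Y$. A *free* vector is one whose partner is a dummy vector $d$. The dummy contributes $|d|^2$ to the cost and appears nowhere else.

For linear combinations $f,g$ of free vectors, a *spring* on $(f,g)$ is a new pair $f'\perp g'$ with cost $|f-f'|^2+|g-g'|^2$. Its least possible cost $\psi(f,g)$ is zero when $f\perp g$. When the denominators are nonzero it satisfies
$$\frac{\langle f,g\rangle^2}{|f|^2+|g|^2}\le\psi(f,g)\le\frac{\langle f,g\rangle^2}{|g|^2}. \tag{8}$$
For the upper bound take $g'=g$ and project $f$ onto $g^\perp$. For the lower bound let $\ell=|f'+g'|=|f'-g'|$. By the parallelogram law the cost is at least
$$\tfrac12(|f+g|-\ell)^2+\tfrac12(|f-g|-\ell)^2\ \ge\ \tfrac14(|f+g|-|f-g|)^2=\frac{4\langle f,g\rangle^2}{(|f+g|+|f-g|)^2},$$
and the last denominator is at most $4(|f|^2+|g|^2)$.

The cost has two parts. For the first, let $C$ be the matrix of proposition 1, of order $n$. Take free vectors $v_1,\dots,v_n$ with cost $\sum C_{ij}\langle v_i,v_j\rangle$, and put a spring on $(v_i+v_1,v_i-v_1)$ for each $i>1$. Denote this cost by $M_0$, the Gram matrix of its vectors by $Y_0$, and its cone by $\mathcal K_0$.

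The cost $M_0$ is nonnegative. If the system is feasible, it can be made zero with $|v_1|$ equal to any prescribed value. Conversely, zero cost forces all $|v_i|$ to be equal and $\sum C_{ij}\langle v_i,v_j\rangle=0$. For an infeasible system this implies that all $v_i$ vanish, and then $Y_0=0$.

So in the infeasible case Eq-7 shows that the inequalities $\gamma M_0+\sum x_jE_j\succeq I$, $\gamma\ge1$, have a solution. By F1 they have one with $\gamma\le2^{2^\kappa}$, where $\kappa\ge1$ is polynomial in their encoding length. Consequently, for an infeasible system,
$$M_0\bullet Y_0\ge2^{-2^\kappa}\operatorname{tr}Y_0\qquad\text{for all }Y_0\in\mathcal K_0. \tag{9}$$
The number $\kappa$ can be computed without knowing which case holds.

The second part offers a reward that is positive but smaller than this margin. Add free vectors $r_0,\dots,r_{\kappa-1}$ and write $r_\kappa=v_1$. For each $j<\kappa$ put springs on $(r_j,r_{j+1})$ and on $(r_j,r_j+r_{j+1})$. Finally add the term $-|r_0|^2/12$. This completes $M$. Write $y_j=|r_j|^2$.

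Suppose the system is feasible. Choose the $r_j$ mutually orthogonal, with $y_0=1$ and $y_{j+1}=24\kappa y_j^2$, and make the first part cost zero with $v_1=r_\kappa$. By Eq-8 the two springs at stage $j$ can be given total cost at most $y_j^2/y_{j+1}=1/(24\kappa)$. The entire cost is then at most $1/24-1/12<0$.

Suppose instead that it is infeasible. Put $\theta_j=2^{-2^j}/6$, so that $\theta_0=1/12$ and $\theta_{j+1}=6\theta_j^2<\theta_j$. With $u=\langle r_j,r_{j+1}\rangle$, Eq-8 bounds the cost of the two springs at stage $j$ below by
$$\frac{u^2+(y_j+u)^2}{3(y_j+y_{j+1})}\ \ge\ \frac{y_j^2}{6(y_j+y_{j+1})}\ \ge\ 2\theta_jy_j-\theta_{j+1}(y_j+y_{j+1}).$$
The last step is the arithmetic-geometric mean inequality, and the final bound also holds when $y_j=y_{j+1}=0$. That bound equals
$$(\theta_jy_j-\theta_{j+1}y_{j+1})+(\theta_j-\theta_{j+1})y_j .$$
Sum over $j$ and use Eq-9 together with $y_\kappa\le\operatorname{tr}Y_0$. The term $\theta_0y_0$ cancels the reward, leaving
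$$M\bullet Y\ge5\theta_\kappa\operatorname{tr}Y_0+\sum_{j<\kappa}(\theta_j-\theta_{j+1})y_j .$$
This is positive unless $Y_0=0$ and all $r_j=0$. In that event the cost is the sum of the squared lengths of the remaining vectors, which is positive for $Y\ne0$. $\square$

A fourth subspace allows us to prescribe a quadratic form in all directions except those of the $E_j$.

**Theorem 2** *For four marginal constraints, both feasibility and strict feasibility are SDF-complete, even when the subspaces span $\mathbb R^N$.*

**proof:** Feasibility is an instance of SDF. So is strict feasibility, since $P\succ0$ exactly when $\begin{pmatrix}P&I\\I&Z\end{pmatrix}\succeq0$ for some $Z$.

For hardness, view the matrix of lemma 1 as a quadratic form $M(a,b)$ in $a,b\in\mathbb R^m$. On $\mathbb R^{4m}$ define
$$\widehat M(a,b,a',b')=M(a,b)+M(a',-b').$$
Group the coordinates as $\xi_j=(a_j,a_j')$ and $\zeta_j=(b_j',b_j)$, so that $\xi,\zeta\in\mathbb R^{2m}$. Let $D$ multiply the $j$th coordinate pair by $j+1$. The four subspaces are
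$$X_1=\{\zeta=0\},\quad X_2=\{\xi=0\},\quad X_3=\{\zeta=\xi\},\quad X_4=\{\zeta=D\xi\},$$
and $q_i$ is the restriction of $\widehat M$ to $X_i$.

A quadratic form vanishes on $X_1$ and $X_2$ exactly when it equals $\xi^tK\zeta$ for some matrix $K$. It also vanishes on $X_3$ exactly when $K$ is skew, and then on $X_4$ exactly when $KD=DK$. Thus $K$ is block diagonal with skew $2\times2$ blocks, and the form is $\sum_jx_j(a_jb_j-a_j'b_j')$. The forms satisfying the four constraints are therefore precisely
$$M_x(a,b)+M_x(a',-b'),\qquad M_x\triangleq M+\sum_jx_jE_j .$$

If the original system is infeasible, lemma 1 and Eq-7 give an $x$ with $M_x\succ0$. Then every $q_i$ is positive definite and the constraints are strictly feasible. If the system is feasible, there is a $Y\in\mathcal K$ with $M_x\bullet Y=M\bullet Y<0$ for all $x$, so the constraints have no positive semidefinite solution.

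Should some $q_i$ fail to be positive definite, we are in the second case and output a fixed infeasible instance instead. We have reduced the complement of SDF to both problems, and F2 completes the proof. $\square$

For spanning subspaces the feasible set is compact, so strict feasibility is the same as the existence of a positive definite maximum determinant completion. It is also the condition for deflation-inflation to converge to a positive definite matrix. One direction is [13, theorem 1], and the other holds because each constraint is satisfied along a subsequence of the steps. Predicting this convergence is therefore in P for three subspaces and SDF-complete for four.

**Corollary 1** *For four complementary blocks, deciding whether $\min C\bullet P\le0$ is SDF-complete.*

**proof:** The question is an instance of SDF. Given four marginal constraints, let $A=(A_1\ A_2\ A_3\ A_4)$. Let the columns of $B$ be a rational basis of $\ker A$, and put $C=BB^t$. A matrix $\widehat P\succeq0$ has $C\bullet\widehat P\le0$ exactly when it annihilates $\ker A$, that is, when $\widehat P=A^tPA$ for some $P\succeq0$. Prescribing its diagonal blocks to be $Q_1,\dots,Q_4$ then gives Eq-1. Apply theorem 2. $\square$

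With an objective available, the fourth subspace can be dropped. We apply proposition 2 with imaginary eigenvalues, near the point at which all three random vectors coincide.

**Theorem 3** *For three marginal constraints, deciding whether some feasible $P$ has $C\bullet P<0$ is SDF-complete. This remains true when all $Q_i=I$, the constraints are strictly feasible, and a feasible point of cost zero is supplied.*

**proof:** The condition $C\bullet P<0$ holds exactly when $\begin{pmatrix}-C\bullet P&1\\1&u\end{pmatrix}\succeq0$ for some $u$. So the problem reduces to SDF.

For hardness, rewrite the form $M$ of lemma 1 in the variables $p=a+b$, $q=a-b$, and call the result $M'$. The cone $\mathcal K$ becomes the cone $\mathcal K'$ of covariances of $(p,q)$ with $\operatorname{Var}p_j=\operatorname{Var}q_j$ for every $j$.

Let $w=(p,q,p',q')\in\mathbb R^{4m}$. Divide its coordinates into the $2m$ planes $(p_j,q_j')$ and $(p_j',q_j)$, and let $\Lambda$ act on the $l$th plane by
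$$l\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
The eigenvalues $\pm il$ are distinct, with left eigenvectors $(1,\pm i)$ in their planes. Hence all $W_{\lambda\lambda}$ vanish exactly when the $2\times2$ block of $W$ on each plane is a multiple of the identity.

Our program has $P=\operatorname{Cov}(x,w)$, of order $8m$:
$$\text{minimize }\ \mathbb E\big[M'(p,q)+M'(p',q')\big]\quad\text{subject to}\quad \operatorname{Cov}x=\operatorname{Cov}(x+w)=\operatorname{Cov}(x+\Lambda w)=I .$$
Taking $w=0$ gives a feasible point of cost zero.

At any feasible point the left side of Eq-5 vanishes, so all $W_{\lambda\lambda}=0$. Thus $\operatorname{Var}p_j=\operatorname{Var}q_j'$ and $\operatorname{Var}p_j'=\operatorname{Var}q_j$. It follows that $Y=\operatorname{Cov}(p,q)+\operatorname{Cov}(p',q')$ lies in $\mathcal K'$. The cost is $M'\bullet Y$, which is nonnegative if the original system is infeasible.

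Conversely, take any positive definite $Y\in\mathcal K'$. Let $W$ be the covariance of two independent copies $(p,q)$ and $(p',q')$, each with covariance $Y$. Its blocks on the planes are multiples of the identity, so $\Delta(W)=0$. Because $R$ is linear,
$$\delta W\succ R(\delta W)^tR(\delta W)$$
for all sufficiently small $\delta>0$. Proposition 2 with $s=1$ now gives a positive definite feasible point of cost $2\delta\,M'\bullet Y$.

The choice $Y=I$ proves strict feasibility. If the original system is feasible, lemma 1 gives $Y\in\mathcal K'$ with $M'\bullet Y<0$. Adding a small multiple of $I$ makes it positive definite and preserves this inequality, so the program has a point of negative cost. $\square$

We remark that $\delta$ may be extremely small, but it belongs to the solution and is never written in the input.

## 5 Global Analysis

The subspaces in theorem 3 are linearly dependent. We now turn to complementary blocks, the direct successor of Eq-2. Here we use real eigenvalues, give $x$ a large variance so that the whole feasible set is approximated, and replace the linear dependence by a penalty.

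Fix any partition of $n$ coordinates into blocks, and consider
$$\alpha=\min\{C\bullet W:\ W\succeq0,\ \text{every diagonal block of }W\text{ is }I\}. \tag{10}$$
Singleton blocks give the MAX CUT relaxation. After adding a multiple of $I$ we may assume $C\succeq0$. Let $c\ge\max(1,\operatorname{tr}C)$ and $0<\epsilon\le1$. Let $\Lambda$ be the diagonal matrix equal to $j+1$ on the $j$th block, and choose integers
$$s\ge c(n+1)^6/\epsilon,\qquad H\ge48c^3s/\epsilon^2 .$$
The new program concerns the joint covariance of $x,y,z\in\mathbb R^n$:
$$\begin{aligned}\text{minimize}\quad&\mathbb E\,(y-x)^tC(y-x)+H\,\mathbb E\,|z-x-\Lambda(y-x)|^2\\ \text{subject to}\quad&\operatorname{Cov}x=sI,\quad \operatorname{Cov}y=(s+1)I,\quad \operatorname{Cov}z=sI+\Lambda^2 .\end{aligned} \tag{11}$$
It has three complementary blocks of order $n$, and its new parameters need only $O(\log(nc/\epsilon))$ bits.

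**Theorem 4** *The minimum $\widehat\alpha$ of Eq-11 satisfies $|\widehat\alpha-\alpha|\le\epsilon$. Moreover, an explicit affine map takes every feasible point of Eq-11 with cost $v\le\alpha+2\epsilon$ to a feasible point of Eq-10 with cost at most $v+\epsilon$.*

**proof:** For this $\Lambda$, the matrix $\Delta(W)$ is the block-diagonal part of $W$.

Let $W^*$ solve Eq-10 and put $W=(1-\epsilon/c)W^*+(\epsilon/c)I$. Then $\Delta(W)=I$ and $C\bullet W\le\alpha+\epsilon$. The entries of $W$ are at most $1$ in absolute value, and the eigenvalues of $\Lambda$ are integers between $2$ and $n+1$. So each entry of $R=R(W)$ is at most $(n+1)^2$ in absolute value, and
$$R^tR/s\preceq\frac{(n+1)^6}{s}\,I\preceq\frac\epsilon c\,I\preceq W .$$
Proposition 2 supplies a feasible point of Eq-11 with zero penalty and cost $C\bullet W$. Hence $\widehat\alpha\le\alpha+\epsilon$.

Now take any feasible point with cost $v\le\alpha+2\epsilon$. Since $\alpha\le\operatorname{tr}C$, we have $v\le3c$. Write
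$$w=y-x,\qquad W=\operatorname{Cov}w,\qquad z_0=x+\Lambda w,\qquad \sigma^2=\mathbb E|z-z_0|^2 .$$
Both terms of the cost are nonnegative, so $\sigma^2\le3c/H\le\epsilon^2/(16c^2s)$. As $\|\operatorname{Cov}z\|\le2s$, the Cauchy-Schwarz inequality gives, in operator norm,
$$\|\operatorname{Cov}z_0-\operatorname{Cov}z\|\le2\sqrt{2s}\,\sigma+\sigma^2\le4\sqrt s\,\sigma\le\epsilon/c .$$

Apply Eq-5 to $x,y,z_0$. On the block with eigenvalue $\lambda$, it says that $\lambda(\lambda-1)W$ agrees with $\operatorname{Cov}z_0-(s+\lambda)I$. On that block $\operatorname{Cov}z=(s+\lambda^2)I$, so $\lambda(\lambda-1)(W-I)$ agrees with $\operatorname{Cov}z_0-\operatorname{Cov}z$. Since $\lambda(\lambda-1)\ge2$,
$$\|\Delta(W)-I\|\le\eta\triangleq\epsilon/(2c).$$

The block-diagonal matrix $D=(1+\eta)I-\Delta(W)$ thus satisfies $0\preceq D\preceq2\eta I$. Consequently $W'=(W+D)/(1+\eta)$ is feasible for Eq-10, and
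$$C\bullet W'\le C\bullet W+2\eta\operatorname{tr}C\le v+\epsilon .$$
Applying this to an optimal point gives $\alpha\le\widehat\alpha+\epsilon$. $\square$

Since the dimension only triples, any high-accuracy algorithm for three blocks gives one for the MAX CUT relaxation with the same exponent in $n$. Proposition 1 extends the simulation to general systems.

**Corollary 2** *Given a normalized system and a rational $0<\delta\le1$, put $\epsilon=(\delta/(9TU))^2/3$. One can construct in polynomial time a program with three complementary blocks of order $O(T)$, and with integer data of magnitude polynomial in $TU/\delta$, such that:*

1. *if the system is feasible, the minimum is at most $\epsilon$, and;*
2. *every feasible point of cost at most $2\epsilon$ yields, by an affine map, a matrix $Z\succeq0$ with $Z_{ii}\le1$ that satisfies each equation to within $\delta$.*

*Computing the minimum of a three-block program to within $2^{-\ell}$, with $\ell$ given in unary, is P-hard under NC reductions. For two blocks the same problem is in NC.*

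**proof:** Apply theorem 4, with singleton blocks, to the matrix $C$ of proposition 1. A point of cost at most $2\epsilon$ gives a unit-diagonal $W'$ with $C\bullet W'\le3\epsilon$. Both numbered claims follow.

For P-hardness we reduce from the circuit value problem [15] with $g$ gates, each an OR of two inputs or a NOT. Represent every wire by a diagonal entry of $Z$, which lies in $[0,1]$. Fix the inputs and require the output to be $1$. A NOT gate is the equation $u+u'=1$. An OR gate is
$$u\ge u',\qquad u\ge u'',\qquad u\le u'+u'',$$
with further diagonal entries as slack variables. If the circuit outputs $1$, this normalized system is feasible.

If all equations hold to within $\delta$, the error at a gate is at most $\delta$ plus twice the largest error at its inputs. Every wire is therefore within $(2^{g+1}-1)\delta$ of its Boolean value. For $\delta=2^{-g-2}$ this contradicts the output equation unless the circuit outputs $1$.

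So the minimum is at most $\epsilon$ in one case and exceeds $2\epsilon$ in the other, and $\log(1/\epsilon)$ is polynomial in the size of the circuit. The construction uses only local replacements, integer arithmetic and matrix products, so it is in NC.

For two blocks, the nonzero singular values in Eq-2 are the square roots of the nonzero eigenvalues of the rational matrix $Q_1C_{12}Q_2C_{21}$. Characteristic polynomials [7] and their roots to any specified precision [17] can be computed in NC. $\square$

We remark that deflation-inflation can now be applied to any normalized system. Make the cost matrix $\widehat C$ of Eq-11 positive definite as in section 2, and start the iteration at $\gamma\widehat C^{-1}$ with $\gamma>0$. By [13] it converges to the minimizer $P_\gamma$ of $\widehat C\bullet P-\gamma\log\det P$ under the three constraints. There $\widehat C-\gamma P_\gamma^{-1}$ is block diagonal, so every feasible $P$ satisfies
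$$\widehat C\bullet(P_\gamma-P)=\gamma\,(3n-P_\gamma^{-1}\bullet P)\le3n\gamma .$$
Thus cycling through three blocks reaches any desired accuracy. We make no claim about the number of cycles.

Finally, the cost matrix can be absorbed into the marginals. The *barycenter cost* of three distributions is
$$\mathcal B(\mu_1,\mu_2,\mu_3)\triangleq\inf_\mu\ \tfrac13\sum_{i=1}^3\mathcal W_2(\mu,\mu_i)^2,$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

**Corollary 3** *Approximating the minimum of a program with three complementary blocks of order $n$ reduces in NC to approximating the barycenter cost of three nondegenerate centered Gaussians on $\mathbb R^{3n}$ with rational covariances. Computing this cost to within $2^{-\ell}$, with $\ell$ in unary and the covariances in binary, is P-hard.*

**proof:** We use the coupling form of the barycenter problem [1]:
$$\mathcal B=\tfrac13\sum_i\mathbb E|\xi_i|^2-\tfrac19\max\mathbb E|\xi_1+\xi_2+\xi_3|^2, \tag{12}$$
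where the maximum is over couplings with $\xi_i\sim\mu_i$. This identity needs no nondegeneracy. One inequality follows by gluing three couplings along $\mu$, and the other by taking $\mu$ to be the law of the average. For Gaussian marginals, Gaussian couplings suffice, since only second moments appear.

Given a three-block program with cost $C$ and marginals $Q_1,Q_2,Q_3$ for $x,y,z$, let $\mu_i$ be the laws of
$$\xi_1=(x,\,0,\,-C_{31}x),\qquad \xi_2=(-C_{12}y,\,y,\,0),\qquad \xi_3=(0,\,-C_{23}z,\,z).$$
These maps are injective, so couplings of the $\mu_i$ correspond to couplings of $x,y,z$. The pairwise inner products of the $\xi_i$ are $-x^tC_{12}y$, $-y^tC_{23}z$ and $-z^tC_{31}x$. With the known rational constants $S=\sum_i\mathbb E|\xi_i|^2$ and $S'=\sum_iC_{ii}\bullet Q_i$, Eq-12 becomes
$$9\mathcal B=2S-S'+\min C\bullet P .$$

To make the distributions nondegenerate, add $\tau I$ to each covariance. Each $\mu_i$ moves by at most $\sqrt{3n\tau}$ in $\mathcal W_2$. By the triangle inequality $\sqrt{\mathcal B}$ changes by at most the same amount. Since $\mathcal B\le S/3$, a value of $\tau$ with polynomially many bits preserves the required accuracy. Now apply corollary 2. $\square$

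## 6 Concluding Remarks

The boundary that Gurvits and Yianilos drew after two blocks is a boundary in computational complexity. Beyond it, three blocks already simulate bounded semidefinite systems. The existence problem stays tractable for one more marginal because it reduces to positivity of a matrix polynomial in a single variable.

Our P-hard barycenter instances have exponentially large condition numbers, so they are consistent with the fast convergence known for well-conditioned ones [3]. Unless $\mathrm P=\mathrm{NC}$, they rule out any general formula for the cost that can be evaluated to high precision in NC, as Eq-2 can.

We have not settled whether the exact problem for three complementary blocks is SDF-complete with data written in binary. It is SDF-hard if numbers may be given by arithmetic circuits. Indeed Eq-9 shows that $\alpha(C)$ is either zero or at least $2^{-2^\kappa}$, and repeated squaring produces the parameters of Eq-11 for $\epsilon=2^{-2^\kappa}/3$. Lemma 1 generates a number of this size inside the program, and it would be interesting to know whether three complementary blocks can do the same.
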